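# Possible cumulants of an asymptotically Normal $\mathbf X$ with singular variance-covariance matrix $\mathbb V$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a $p$-dimensional statistic has finite moments of all orders and that, for each $j$, its $j$th cumulant is $n^{1-j/2}$ times an asymptotic series in $1/n$. Once centred, it has a Normal limit whose variance-covariance matrix $\mathbb V$ may be singular. We determine which sequences of leading coefficients can occur. In coordinates adapted to $\mathbb V$, components with at most one non-null index must vanish, those with three or more are arbitrary, and those with exactly two must solve a problem of the same kind in a lower dimension. This gives a necessary and sufficient test with at most $p$ stages. Up to the fourth order, the test reduces to the vanishing conditions and the non-negativity of a biquadratic form. Polynomial functions of sample means produce precisely those forms which are sums of squares. When the leading coefficients are the derivatives of an analytic function, they can be attained uniformly near a point exactly when the function is generalized self-concordant near that point.

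## 1 Introduction

Let $\mathbf X_n$ be a $p$-dimensional statistic with finite moments of all orders, whose cumulant tensors have, for each fixed $j$, an asymptotic expansion

$$
\mathcal K^{(j)}=\Big(\kappa^{(j,0)}+\frac{\kappa^{(j,1)}}{n}+\cdots\Big)n^{1-j/2},\qquad \kappa^{(1,0)}=0. \tag{1}
$$

Its limit is Normal with variance-covariance matrix $\mathbb V=\kappa^{(2,0)}$. Zhang and Vrbik [1] start from (1), with $\mathbb V$ idempotent of rank $k$, and derive a $1/n$ correction to the $\chi^2_k$ limit of $T=\mathbf X_n^{\mathrm T}\mathbf X_n$.

Collect the leading coefficients into the formal power series

$$
K(z)=\sum_{j\ge2}\frac{\kappa^{(j,0)}(z,\dots,z)}{j!}, \tag{2}
$$

and call a series *admissible* if it arises in this way from some sequence $\mathbf X_n$. Our question is: **which series are admissible?**

After a linear change of coordinates (a rotation, if $\mathbb V$ is idempotent), we can write $z=(t,s)\in\mathbb R^k\times\mathbb R^m$, where $m=p-k$ and the quadratic part of $K$ is $\frac12|t|^2$. The derivation in [1] takes $K$ to be free of $s$. This does not follow from (1). If $Y$ is standard Normal, then $\mathbf X_n=(Y,Y^2/\sqrt n)$ satisfies (1) with

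$$
K=\frac{t^2}{2(1-2s)}=\frac{t^2}2+t^2s+2t^2s^2+\cdots .
$$

Singularity does impose restrictions, however. For example, $\frac12t^2+t^2s$ will turn out not to be admissible.

The restrictions become visible when we magnify the null coordinates by $\sqrt n$, pass to the limit, and condition on the value $y$ of the Normal coordinates. Each conditional cumulant is a quadratic form in $y$ plus a constant. We thus meet the original problem again, with $|y|^2$, the limiting value of $T$, in the role of the sample size. Sections 2 and 3 turn this observation into a criterion, and Section 4 works out explicit cases. Section 5 collects the results and compares them with earlier work.

## 2 Formal CGFs

A *series* will mean a real formal power series without constant or linear terms. We write $F_j$ for its homogeneous part of degree $j$, and $\|F_j\|$ for the maximum of $|F_j|$ on the unit sphere. Its *$D$-jet* is $F_2+\dots+F_D$. Convergence and boundedness of series are understood separately in each degree.

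A *CGF* is the formal cumulant generating series of a centred random vector with all moments finite. Let $\mathcal J_D$ be the set of $D$-jets of CGFs. We write $F\in\mathcal J_D$ when the $D$-jet of $F$ lies in this set. Three standard facts will be used.

**(i)** Sums of CGFs are CGFs, and so are their images under linear substitutions.

**(ii)** If, for every $D$, the $D$-jet of $F$ is in the closure of $\mathcal J_D$, then $F$ is a CGF. Indeed, choose laws matching these jets to within $1/D$. All their moments converge, and by tightness and uniform integrability some weak limit has the limiting moments. In particular, limits of CGFs are CGFs.

**(iii)** If no non-zero polynomial of degree at most $D$ vanishes almost surely under a law, then the $D$-jet of its CGF is interior to $\mathcal J_D$. Indeed, the Gram matrix of these polynomials over a large ball $B$ is invertible. Multiplying the law by $1+q\mathbf 1_B$, with $q$ a small polynomial, therefore produces every small change in its moments of orders $0,\dots,D$.

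By (iii), $\varepsilon|z|^2$ is interior to $\mathcal J_D$ for each $\varepsilon>0$. Hence $\overline{\mathcal J_D}+\varepsilon|z|^2\subset\mathcal J_D$.

### 2.1 Adding noise

A *noise* is a series $\alpha(|z|^2)$ which is a CGF in every dimension. Sums and limits of noises are noises.

**(N)** *Let $\mathcal G$ be a family of series such that, for each $D$, the members outside $\mathcal J_D$ form a bounded set. Then there is one noise $A$ for which every $G+A$, $G\in\mathcal G$, is a CGF.*

To prove this, we construct noises $A^{(D)}$ with $G+A^{(D)}\in\mathcal J_D$ for all $G$, starting from $A^{(1)}=0$. In passing from $D$ to $D+1$, only the members $G\notin\mathcal J_{D+1}$ need attention. For these, the $(D+1)$-jets of $G+A^{(D)}$ have compact closure. Let $J$ be in that closure and put $\varepsilon=2^{-D}$. Up to degree $D+1$,

$$
J+\varepsilon|z|^2=\psi+P,
$$

where $\psi$ is a CGF and $P$ is homogeneous of degree $D+1$.

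Consider the compound Poisson noise

$$
U_M=M^{-D-1/2}\big(e^{M^2|z|^2/2}-1\big).
$$

For large $M$, (iii) gives a random vector $\zeta$ whose moment series agrees with $e^{|z|^2/2}+M^{-1/2}P$ up to degree $D+1$. The compound Poisson law with rate $M^{-D-1/2}$ and jumps $M\zeta$ shows that $U_M+P\in\mathcal J_{D+1}$. Consequently

$$
J'+2\varepsilon|z|^2+U_M=\psi+(U_M+P)+(J'-J+\varepsilon|z|^2)\in\mathcal J_{D+1}
$$

for all $J'$ in a neighbourhood of $J$ which does not depend on $M$. By compactness, every sufficiently large $M$ works for the whole closure.

Take $M$ so large that, in addition, the terms of $U_M$ of degree at most $D$ have norm at most $\varepsilon$. Put $A^{(D+1)}=A^{(D)}+2\varepsilon|z|^2+U_M$. These noises converge to a noise $A$, and each $A-A^{(D)}$ is a noise. Thus $G+A\in\mathcal J_D$ for every $D$, and (ii) proves (N).

### 2.2 Conditioning on the Normal part

Consider a series which is quadratic in $t$,

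$$
\Phi(t,s)=a(s)+b(s)^{\mathrm T}t+\tfrac12t^{\mathrm T}C(s)t, \tag{3}
$$

where $a$ and $b$ have no terms of degree below two, $C$ is symmetric, and $C(0)=I$. For $y\in\mathbb R^k$, define

$$
G_y=a-\tfrac12(y-b)^{\mathrm T}C^{-1}(y-b),\qquad \Delta=-\tfrac12\log\det C, \tag{4}
$$

dropping the terms which are constant or linear in $s$. Let $H_y$ be $G_y+\Delta$ with the linear terms restored. For a standard Normal $Y$, completing the square gives

$$
\mathbb E\exp\{t^{\mathrm T}Y+H_Y(s)\}=\exp\Phi(t,s). \tag{5}
$$

This holds as an identity of formal series. Each coefficient involves only finitely many coefficients of $a,b,C$, so we may take these to be polynomials, and then the integral converges near the origin.

Suppose that $\Phi$ is the CGF of $(Y,W)$. Then $Y$ is standard Normal. By (5), each monomial $W^\nu$ has the same inner products with polynomials in $Y$ as $\nu!$ times the coefficient of $s^\nu$ in $\exp H_Y$. Polynomials are dense in Gaussian $L^2$, so the latter quantity is $\mathbb E(W^\nu\mid Y)$. Hence, for almost every $y$, the centred conditional law of $W$ has CGF $G_y+\Delta$. By (ii), this series is a CGF for every $y$.

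Conversely, suppose that every $G_y+\Delta$ is a CGF, and fix $D$. Give $Y$ the product Gauss–Hermite law with $D+1$ nodes on each axis. At each node $y$, give $W$ a law with moment series $\exp H_y$. The coefficients of degree at most $D$ under the expectation in (5) are polynomials of degree at most $2D$ in $Y$. The quadrature integrates them exactly, so $\Phi\in\mathcal J_D$.

If we add an independent non-singular Normal vector to $W$, the support becomes the grid times $\mathbb R^m$, and (iii) applies. We have proved:

**(C)** *The series (3) is a CGF if and only if every $G_y+\Delta$ is a CGF. In that case $G_y+\Delta$ is the conditional CGF given $Y=y$, and for every $D$ the $D$-jet of $\Phi+|s|^2$ is interior to $\mathcal J_D$.*

## 3 Finding the criterion

Conditioning replaces one series by a family of series, so we work with families throughout. A *cone* $\mathcal F$ is a family of series in $p$ variables which is closed under multiplication by positive numbers. It is *realizable* if each $F\in\mathcal F$ can be completed to a CGF $F+R_F$, with the family $\{R_F\}$ bounded. It is *dominated* if there are positive constants $L_j$ such that

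$$
|F_j(z)|\le L_j|z|^{j-2}F_2(z)\qquad(F\in\mathcal F,\ z\in\mathbb R^p,\ j\ge2). \tag{6}
$$

In particular, (6) requires $F_2\ge0$.

Let $\mathcal F$ be dominated. Take a sequence of its members, each written in orthonormal coordinates in which $F_2=\frac12\sum\lambda_\ell z_\ell^2$. Suppose that $\lambda_1,\dots,\lambda_k\to\infty$ for some $k\ge1$, while the other $m=p-k$ eigenvalues stay bounded. (In this section $k$ and $m$ depend on the sequence.) Write $z=(t,s)$, and *rescale* by replacing $t_\ell$ with $t_\ell/\sqrt{\lambda_\ell}$.

By (6), the rescaled sequence is bounded. Each of its limit points $\Phi$, which we call a *limit of $\mathcal F$*, has quadratic part $\frac12|t|^2+a_2(s)$ and satisfies

$$
|\Phi_j(t,s)|\le L_j|s|^{j-2}\Phi_2(t,s). \tag{7}
$$

The right side grows quadratically in $t$, so $\Phi$ has the form (3). For a unit vector $v$,

$$
|a_j(v)|\le L_ja_2(v),\qquad |b_{j-1}(v)|\le L_j\sqrt{2a_2(v)},\qquad \|C_{j-2}(v)\|\le L_j . \tag{8}
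$$

These follow from (7) by, respectively, setting $t=0$, taking the part odd in $t$ and optimizing over $|t|$, and letting $|t|\to\infty$.

By (8), the series $C^{-1}$ and $\Delta$ are bounded uniformly over all limits of $\mathcal F$. Substituting into (4) gives

$$
|(G_y)_j(v)|\le L'_j\big(a_2(v)+|y|^2\big), \tag{9}
$$

where $L'_j$ depends only on $p$ and the constants in (7).

The *derived cone* $\mathcal F'$ consists of the series $G_y$, for all limits of $\mathcal F$ and all $y$. We regard them as series in $p-1$ variables, appending variables on which they do not depend. This family is indeed a cone: multiplying the original sequence by $\theta$ changes $(a,b,C)$ into $(\theta a,\sqrt\theta\,b,C)$, and replacing $y$ by $\sqrt\theta\,y$ then gives $\theta G_y$.

The criterion will be that $\mathcal F,\mathcal F',\mathcal F'',\dots$ are all dominated.

### 3.1 Necessity

We need a regularity property which all our cones will have. Call $\mathcal F$ *tame* if its members are the second entries of a set of pairs $(N,F)$, $N\ge1$, such that

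- $\|F_j\|\le B_jN$ for some constants $B_j$;
- for every $D$, the set of tuples $(N,F_2,\dots,F_D)$ is globally subanalytic.

We use the following facts about such sets [2]. They include semialgebraic sets and graphs of analytic functions restricted to compact balls. They are closed under finite Boolean operations, products and projections, hence under first-order definitions. A function on $[1,\infty)$ with such a graph is either eventually zero or asymptotic to $c\rho^q$ as $\rho\to\infty$, with $c\ne0$ and $q$ rational.

It follows that *a tame cone with $F_2\ge0$ is dominated as soon as*

$$
|F_j(v)|\le c_{j,\varepsilon}N^\varepsilon\big(1+F_2(v)\big) \tag{10}
$$

*for all pairs $(N,F)$, all unit vectors $v$, all $j$ and all $\varepsilon>0$.* Indeed, the supremum of $|F_j(v)|/(1+F_2(v))$ over $N\le\rho$ and $|v|=1$ is a globally subanalytic function of $\rho$. It is $O(\rho^\varepsilon)$ for every $\varepsilon>0$, so it is bounded. Applying this bound to $\theta F$ and letting $\theta\to\infty$ gives (6).

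Now let $\mathcal F$ be tame and realizable. We prove three things.

*The cone $\mathcal F$ is dominated.* Variances are non-negative, so $F_2$ is uniformly bounded below on the unit sphere. Since $\mathcal F$ is a cone, $F_2\ge0$.

Fix a pair $(N,F)$ and a unit vector $v$. Put $\theta=1/(1+F_2(v))$ and $\xi=v^{\mathrm T}S$, where $S$ has CGF $\theta F+R_{\theta F}$. Then $\xi$ has bounded variance, and its $q$th cumulant is at most $c_qN$ in absolute value. Let $\mu_r=\mathbb E|\xi|^r$, and take an even $q\ge4$. Hölder's inequality gives

$$
\mu_r\le c\,\mu_q^{(r-2)/(q-2)}\qquad(2\le r\le q).
$$

The difference between $\mu_q$ and the $q$th cumulant is a fixed linear combination of products of $\ell\ge2$ moments, whose orders are at least two and add up to $q$. Each such product is $O(\mu_q^{(q-2\ell)/(q-2)})$. These exponents are less than one, so $\mu_q=O(N)$.

For $j\le q$, the $j$th cumulant of $\xi$ is therefore $O(\mu_j)=O(N^{(j-2)/(q-2)})$. It also equals $j!\,\theta F_j(v)+O(1)$. As $q$ is arbitrary, (10) follows.

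*The cone $\mathcal F'$ is realizable.* Take a sequence defining a limit $\Phi$. Along a subsequence, the rescaled $R_F$ converge to a series $R(s)$ with $\|R_j\|\le\sup_F\|(R_F)_j\|$. By (ii), $\Phi+R$ is a CGF. By (C), so is $G_y+R+\Delta$ for every $y$. The corrections $R+\Delta$ are bounded uniformly in $\Phi$ and $y$.

*The cone $\mathcal F'$ is tame.* Pair $G_y$ with $N=1+\|a_2\|+|y|^2$. The required bound is (9).

Fix $k$ and $D\ge2$. A $D$-jet belongs to a limit of $\mathcal F$ exactly when, for every $\varepsilon>0$, it is within $\varepsilon$ of the rescaled jet of a member with $\lambda_1,\dots,\lambda_k>1/\varepsilon$. (By (6), the higher terms then converge along a subsequence.) This is a first-order condition. Finally, $N$ and the $D$-jet of $G_y$ are semialgebraic functions of $y$ and the $(D+2)$-jet of $\Phi$.

The argument can now be repeated with $\mathcal F'$. Hence all successive derived cones are dominated.

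### 3.2 Sufficiency

Suppose that $\mathcal F$ is dominated, and that adding a noise $A'$ turns every member of $\mathcal F'$ into a CGF. We construct a noise which does the same for $\mathcal F$.

The series $\Delta$ coming from limits of $\mathcal F$ form a bounded family. By (N), there is a noise $A''$ such that all $\Delta+A''$ are CGFs. Put

$$
A^0=A'+A''+|z|^2 .
$$

For every limit $\Phi$ and every $y$, the series $(G_y+A')+(\Delta+A'')$ is a CGF. By (C), every jet of $\Phi(t,s)+A^0(s)$ is therefore interior.

Fix $D$, and suppose that the members $F$ with $F+A^0\notin\mathcal J_D$ form an unbounded set. By (6), their quadratic parts are unbounded, so some sequence of them defines a limit $\Phi$. Since $A^0$ is rotationally invariant, the rescaled series $F+A^0$ converge to $\Phi(t,s)+A^0(s)$. They eventually belong to $\mathcal J_D$, and undoing the rescaling gives a contradiction.

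Thus (N) applies to $\{F+A^0:F\in\mathcal F\}$ and supplies the rest of the required noise. We can start this argument at the $p$th derived cone, which has no variables left, and work back to $\mathcal F$. Together with Section 3.1, this proves:

**(R)** *For a tame cone in $p$ variables, the following are equivalent:*

1. *$\mathcal F$ is realizable;*
2. *$\mathcal F,\mathcal F',\dots,\mathcal F^{(p-1)}$ are all dominated;*
3. *there is one noise $A$ such that $F+A$ is a CGF for every $F\in\mathcal F$.*

*In particular, a tame cone is realizable if and only if it is dominated and its derived cone is realizable.*

## 4 Explicit conditions on $K$

### 4.1 Null directions of $\mathbb V$

The ray $\{\theta K:\theta>0\}$ is tame, with $N=1+\theta$. If $K$ is admissible, the CGF of $\sqrt n(\mathbf X_n-\mathbb E\mathbf X_n)$ is $nK+O(1)$, and taking $n=\lceil\theta\rceil$ shows that the ray is realizable. Conversely, if the ray is realizable, (R) gives vectors $S_n$ with CGF exactly $nK+A$, and $S_n/\sqrt n$ satisfies (1). So $K$ is admissible exactly when its ray is realizable.

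Let $K_2=\frac12|t|^2$. The ray is dominated exactly when every monomial of $K$ has degree at least two in $t$, that is, when

$$
K(t,s)=\tfrac12t^{\mathrm T}C(s)t+(\text{terms of degree at least three in }t). \tag{11}
$$

Up to rotations, its only limit is then $\frac12t^{\mathrm T}C(s)t$. (For $k=0$, (11) says that $K=0$.)

Let $\Gamma(s)$ be $-\frac12C(s)^{-1}$ with its constant and linear terms removed. Up to rotations and appended variables, the derived cone is

$$
\mathcal G=\{\,y^{\mathrm T}\Gamma(s)y:\ y\in\mathbb R^k\}.
$$

By (R), $K$ is admissible if and only if (11) holds and $\mathcal G$, a tame cone in $m$ variables, is realizable. The terms of degree three or more in $t$ play no part.

Since $\Gamma_2=\frac12(C_2-C_1^2)$, the quadratic parts of the members of $\mathcal G$ are described by the biquadratic form

$$
\beta(t,s)=t^{\mathrm T}\Gamma_2(s)t=\tfrac14\kappa^{(4,0)}(t,t,s,s)-\tfrac12\big|\kappa^{(3,0)}(t,s,\cdot)\big|^2 . \tag{12}
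$$

Three cases can be read off at once.

- If $\beta(t,s)>0$ whenever $t\neq0$ and $s\ne0$, then $\mathcal G$ is dominated, by compactness. All $m$ eigenvalues are comparable to $|y|^2$, so $\mathcal G'$ contains only zero. Hence $\mathcal G$ is realizable.
- If $m=1$, only the domination of $\mathcal G$ needs checking. With $\Gamma=\sum\Gamma_js^j$, it reads $|y^{\mathrm T}\Gamma_jy|\le L_jy^{\mathrm T}\Gamma_2y$. This holds exactly when $\Gamma_2$ is positive semidefinite and $\ker\Gamma_2\subset\ker\Gamma_j$ for all $j$.
- If $k=1$, then $\mathcal G=\{y^2\Gamma\}$. It is realizable exactly when $\Gamma$ is itself admissible.

Iterating the last case shows that

$$
K=\frac12\cdot\cfrac{z_1^2}{1-\cfrac{z_2^2}{1-\cfrac{\ddots}{1-c\,z_p^2}}} \tag{13}
$$

is admissible exactly when $c\ge0$. For $c<0$ it passes the first $p-1$ tests in (R) and fails the last, so all $p$ stages are needed. The constant $c$ does not affect any leading cumulant of order below $2p$.

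### 4.2 Third and fourth-order cumulants

Suppose that only $K_2,K_3,K_4$ are prescribed. For an admissible extension to exist, they must conform to (11), and $\beta$ must be non-negative. These conditions also suffice. Extend $C$ as $(I-C_1-2\Gamma_2)^{-1}$, which has the prescribed $C_1$ and $C_2$. Then $\mathcal G$ consists of the Normal CGFs $\beta(y,\cdot)$.

The usual source of (1) is $\mathbf X_n=\sqrt n\,g(\bar\xi_n)$. Here $g$ is a polynomial map with $g(0)=0$, and $\bar\xi_n$ is the mean of $n$ independent copies of a centred finite-dimensional vector with all moments finite [3, §2.4]. We now find which forms $\beta$ arise from these statistics.

We may assume that $\xi=(u,w)$ has identity covariance and that the linear part of $g$ is $(u,0)$. Multiply the null coordinates of $\mathbf X_n$ by $\sqrt n$. The resulting vector converges, with all moments, to $(Y,Q(Y,Z))$, where $(Y,Z)$ is standard Normal and $Q$ is a vector of quadratic forms.

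By (1) and (11), the CGF of this limit is $\frac12t^{\mathrm T}C(s)t+a(s)$ for some $a$. By (C), the variance of $s^{\mathrm T}Q(y,Z)$ is therefore $2\beta(y,s)$ plus a term free of $y$. On the other hand, the part of $s^{\mathrm T}Q(y,Z)$ linear in $Z$ is $\sum_r\ell_r(y,s)Z_r$, with each $\ell_r$ bilinear. It is uncorrelated with the part quadratic in $Z$, which is free of $y$. Hence

$$
2\beta=\sum_r\ell_r^2 . \tag{14}
$$

Conversely, let $K_3,K_4$ conform to (11) and satisfy (14). Take $\xi=(u,w)$ standard Normal, put $P(u)=K_3(u,0)$, and define $g$ by

$$
z^{\mathrm T}g(\xi)=t^{\mathrm T}u+h_2(\xi)+h_3(\xi),
$$

$$
h_2=\tfrac13t^{\mathrm T}\nabla P(u)+\tfrac12u^{\mathrm T}C_1(s)u+\sum_rw_r\ell_r(u,s).
$$

Here $h_3$ is a cubic form in $u$, with coefficients linear in $z$, still to be chosen.

With $e=(t,0)$, a shift of the Gaussian variable writes the formal series $\log\mathbb E\exp(\sqrt n\,z^{\mathrm T}\mathbf X_n)$ as

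$$
\tfrac n2|t|^2+\log\mathbb E\exp\big\{h_2(\xi+\sqrt n\,e)+n^{-1/2}h_3(\xi+\sqrt n\,e)\big\}.
$$

Its terms of order $n$ and of degrees three and four in $z$ have the coefficients

$$
h_2(e)\qquad\text{and}\qquad h_3(e)+\tfrac12|\nabla h_2(e)|^2 .
$$

The first equals $K_3$. The part of the second which is quadratic in $s$ equals $\frac12|C_1(s)t|^2+\beta=\frac12t^{\mathrm T}C_2(s)t$, as required. All its remaining terms have degree at least three in $t$, and $h_3$ can be chosen to match them with those of $K_4$.

So (14) is exactly the additional restriction imposed by polynomial functions of sample means. Calderón [4] proved that every non-negative biquadratic form on $\mathbb R^k\times\mathbb R^m$ is a sum of squares of bilinear forms when $\min(k,m)\le2$. Choi [5] gave a counterexample for $k=m=3$, and it remains one when unused variables are added. Every non-negative biquadratic form occurs as $\beta$ (take $C_1=0$). The additional restriction is therefore effective exactly when $k\ge3$ and $m\ge3$.

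### 4.3 Varying the base point

Now let $K$ be a real analytic function near $x_0\in\mathbb R^p$. Let $K^x$ be its Taylor series at $x$, with the constant and linear terms removed. In an exponential family, moving $x$ corresponds to changing the natural parameter. We ask when the cone

$$
\mathcal F_r=\{\theta K^x:\ \theta>0,\ |x-x_0|\le r\}
$$

is realizable for some $r>0$. For small $r$ it is tame, with $N=1+\theta$.

If it is realizable, (6) with $j=3$ gives an $L>0$ such that

$$
|K'''(x)[v,v,v]|\le L\,|v|\,K''(x)[v,v] \tag{15}
$$

for all $v$ and all $x$ near $x_0$. This is the generalized self-concordance inequality which Bach [6] introduced in his analysis of logistic regression.

Conversely, let $K$ be analytic and satisfy (15) on a neighbourhood of the ball $|x-x_0|\le3r$. For $|x-x_0|\le2r$ and $|v|=1$, put $\gamma(\tau)=K''(x+\tau v)[v,v]$. By (15), $0\le\gamma\le e^{Lr}\gamma(0)$ on $[-r,r]$, and each derivative of $\gamma$ is uniformly bounded there. The Landau–Kolmogorov inequality on this interval states that

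$$
\|\gamma^{(j)}\|_\infty\le c\big(\|\gamma\|_\infty^{1-j/q}\|\gamma^{(q)}\|_\infty^{j/q}+\|\gamma\|_\infty\big)\qquad(j<q).
$$

It gives $|K^x_j(v)|\le c_{j,\varepsilon}K^x_2(v)^{1-\varepsilon}$ for $0<\varepsilon<1$. This implies (10), so $\mathcal F_{2r}$ is dominated. Consequently $\mathcal F_r$ has the following property.

**(B)** *Each member is the Taylor series at $0$ of a smooth function $f$ on $|z|<r$, and all the series $f^x$, $|x|<r$, satisfy (6) with constants independent of $f$ and $x$.*

By (R), it remains to show that (B) passes to the derived cone.

Take a sequence defining a limit $\Phi$, and rescale the functions $f$ along with their series. The rescaled functions are eventually defined on each compact subset of $\mathbb R^k\times\{|s|<r\}$. They still satisfy (6) at every point, because the rescaling is eventually a contraction.

By (6) with $j=3$, the second derivative along a segment of bounded length changes by at most a bounded factor. Applied to the original $f$ along rays from $0$, this gives $0\le f(z)\le c\,f^0_2(z)$, so the rescaled functions are locally bounded. Applied to the rescaled functions on short segments, it bounds their second derivatives by multiples of second differences. Then (6) bounds all their higher derivatives locally.

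A subsequence therefore converges locally, with all derivatives, to a function $\phi$. Its Taylor series is $\Phi$ at the origin and satisfies (7) at every point.

Taking $j=3$ and a direction with $s=0$ in (7) shows that $\phi$ is quadratic in $t$. So $\phi=a(s)+b(s)^{\mathrm T}t+\frac12t^{\mathrm T}C(s)t$ with smooth coefficients. Taking $j=3$ and a direction $(w,v)$, and comparing the terms quadratic in $w$, gives

$$
|w^{\mathrm T}(\partial_vC)w|\le L_3|v|\,w^{\mathrm T}Cw .
$$

Since $C(0)=I$, the matrix $C(s)$ is positive definite throughout $|s|<r$. Thus

$$
g_y(s)=\min_t\{\phi(t,s)-y^{\mathrm T}t\}
$$

is smooth on this ball, with minimizer $t_*(s)=C^{-1}(y-b)$. After we subtract an affine function, its Taylor series at $0$ is $G_y$.

Fix $s_0$ in the ball, and substitute

$$
s=s_0+\sigma,\qquad t=t_*(s_0)+t_*'(s_0)\sigma+C(s_0)^{-1/2}w .
$$

In the variables $(w,\sigma)$, the $w$-gradient of $\phi-y^{\mathrm T}t$ at $w=0$ is $O(|\sigma|^2)$, and its $w$-Hessian at the origin is $I$. Apart from an affine function of $\sigma$, its Taylor series therefore has the form (3). It still satisfies (7), because the substitution leaves the $s$-component of every direction unchanged.

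Minimizing over $w$ shows that $g_y^{s_0}$ is the series $G_0$ which (4) attaches to this new series. The quadratic part of $G_0$ is the new $a_2$. Hence (9), with $y=0$, says that $g_y^{s_0}$ satisfies (6) with the constants $L'_j$. These do not depend on $\Phi$, $y$ or $s_0$, which proves (B) for the derived cone.

Uniformity in $x$ matters here. The function $\frac12t^2+t^3s^2$ is admissible at the origin, although it is not even convex in any neighbourhood of it.

## 5 Conclusion

We have established the following.

**Theorem 1.** *Let $K$ be a formal series in $(t,s)\in\mathbb R^k\times\mathbb R^m$ with $K_2=\frac12|t|^2$.*

**(a)** *$K$ is admissible if and only if it has the form (11) and each of the cones $\mathcal G,\mathcal G',\dots,\mathcal G^{(m-1)}$ satisfies (6), where $\mathcal G=\{y^{\mathrm T}\Gamma(s)y\}$. In that case there is one series $A$ such that $nK+A$ is a CGF for every $n$.*

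**(b)** *Assume (11). If $m=1$, then $K$ is admissible exactly when $\Gamma_2$ is positive semidefinite and $\ker\Gamma_2\subset\ker\Gamma_j$ for all $j$. If $k=1$, then $K$ is admissible exactly when $\Gamma$ is. For any $k$ and $m$, it is admissible if $\beta(t,s)>0$ whenever $t\ne0$ and $s\ne0$.*

**(c)** *Prescribed terms $K_3,K_4$ have an admissible extension exactly when they conform to (11) and the form $\beta$ in (12) is non-negative. They come from a polynomial function of sample means, as in Section 4.2, exactly when $\beta$ is moreover a sum of squares of bilinear forms. These two classes coincide if and only if $\min(k,m)\le2$.*

**Theorem 2.** *Let $K$ be real analytic near $x_0\in\mathbb R^p$. The following are equivalent.*

**(a)** *For $n\ge1$ and $x$ in some neighbourhood of $x_0$, there are random vectors $S_{n,x}$ with all moments finite whose $j$th cumulant tensor is $n\nabla^jK(x)+O(1)$, uniformly in $n$ and $x$, for each $j\ge2$.*

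**(b)** *Inequality (15) holds, for some $L>0$, in a neighbourhood of $x_0$.*

The closest earlier results known to us concern generating functions which actually converge. In that setting, bounds on higher cumulants in terms of the variance are known. They belong to the line of work begun by Marcinkiewicz [7]. Michelen and Sahasrabudhe give a quantitative univariate version [8, Lemma 9], and credit a qualitative one to De Angelis and to Bergweiler, Eremenko and Sokal. The first stage of our test is the counterpart of these bounds under moment assumptions alone. Example (13) shows why the further stages are needed in several variables.

Among realization results, Bergweiler and Eremenko [9] characterize the limiting logarithmic potentials of univariate polynomials with positive coefficients. Kucherenko and Quas [10] realize convex functions as pressures of continuous potentials, while Ma and Pollicott [11] find restrictions on the derivatives of the pressure for Hölder potentials. The multivariate quasi-power theorem of Heuberger and Kropf [12] allows a singular Hessian, and in that case gives convergence to a degenerate Normal law. We know of no earlier classification of the leading cumulants which can accompany such a limit.

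A last remark concerns scope. We have classified the leading coefficients in (1), while allowing the corrections $\kappa^{(j,1)}$ to be chosen. The corrections we construct may grow very quickly with $j$. The resulting vectors have all their moments, but we do not claim that their moment generating functions are finite near the origin.

## References

[1] H. Y. Zhang and J. Vrbik, Accurate distribution of $\mathbf X^{\mathrm T}\mathbf X$ with singular, idempotent variance-covariance matrix, arXiv:1411.5305.

[2] L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* 15 (1986), 189–193.

[3] P. Hall, *The Bootstrap and Edgeworth Expansion*, Springer, 1992.

[4] A. P. Calderón, A note on biquadratic forms, *Linear Algebra Appl.* 7 (1973), 175–177.

[5] M.-D. Choi, Positive semidefinite biquadratic forms, *Linear Algebra Appl.* 12 (1975), 95–100.

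[6] F. Bach, Self-concordant analysis for logistic regression, *Electron. J. Stat.* 4 (2010), 384–414.

[7] J. Marcinkiewicz, Sur une propriété de la loi de Gauss, *Math. Z.* 44 (1939), 612–618.

[8] M. Michelen and J. Sahasrabudhe, Anti-concentration of random variables from zero-free regions, *Discrete Analysis* (2022), arXiv:2102.07699.

[9] W. Bergweiler and A. Eremenko, Distribution of zeros of polynomials with positive coefficients, *Ann. Acad. Sci. Fenn. Math.* 40 (2015), 375–383.

[10] T. Kucherenko and A. Quas, Flexibility of the pressure function, arXiv:2108.00451.

[11] L. Ma and M. Pollicott, Rigidity of pressures of Hölder potentials and the fitting of analytic functions via them, arXiv:2210.16794.

[12] C. Heuberger and S. Kropf, On the higher dimensional quasi-power theorem and a Berry–Esseen inequality, arXiv:1602.04055.
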